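\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\proof}{\noindent{\bf Proof}. }
\newcommand{\qed}{~\hfill$\square$\medskip}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\wt}{\operatorname{wt}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}
\def\rho{\varrho}
\def\eps{\varepsilon}

\begin{document}

\title{\textbf{Nonlinear Morse relations for mathematical programs with switching constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how far the mountain pass theorem for mathematical programs with switching constraints (MPSC) can be strengthened by counting switching patterns. The feasible set is assumed to be compact and to satisfy the linear independence constraint qualification, and all W-stationary points are assumed to be nondegenerate. We find all relations between the numbers of W-stationary points of each W-index, the Betti numbers of the feasible set, and the numbers of feasible switching patterns with a given number of bi-active constraints. The relations are nonlinear, and each of their solutions is realized by an MPSC in a suitable dimension. In particular, one feasible point with $d$ bi-active constraints forces $3^d$ W-stationary points. If the feasible set is connected and carries $r$ local minimizers, such a point forces $r+(d-2)2^{d-1}$ saddle points of W-index one, whereas the known bound is $r-1$. Both new bounds are attained. For convex data there are at most $\frac12 r\log_2 r$ such saddle points, and all counts that occur for convex data already occur for linear data.
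\end{abstract}

\section{Introduction}

A mathematical program with switching constraints has the form
\begin{equation}
\label{eq:mpsc}
\mbox{MPSC}:\quad \min\,\, f(x)\quad\mbox{s.t.}\quad x\in M
\end{equation}
with
\[
M=\left\{x\in\R^n \,\left|\, h(x)=0,\ g(x)\ge 0,\ F_{1,m}(x)\cdot F_{2,m}(x)=0,\ m=1,\ldots,k\right.\right\},
\]
where $h$ and $g$ are vector-valued and all functions are of class $C^2$. This problem class goes back to Mehlitz \cite{mehlitz}. Its Morse theory is due to Shikhman \cite{shikhman}, who showed that the lower level sets change their homotopy type only at W-stationary points, and that a nondegenerate W-stationary point attaches a cell whose dimension is its W-index. Let us call an MPSC \emph{regular} if $M$ is nonempty and compact, the linear independence constraint qualification (LICQ) holds on all of $M$, and all W-stationary points are nondegenerate. The last two properties are generic \cite{shikhman}. For a regular MPSC with connected feasible set, the mountain pass theorem of \cite{shikhman} states that
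\begin{equation}
\label{eq:old}
r_s\ge r-1.
\end{equation}
Here $r$ counts the local minimizers, and $r_s$ counts the saddle points of W-index one.

More generally, let $w_j$ be the number of W-stationary points of W-index $j$, let $b_j$ be the $j$-th Betti number of $M$, and put
\begin{equation}
\label{eq:q}
q_0=0,\qquad q_{j+1}=w_j-b_j-q_j,\quad j\ge 0.
\end{equation}
Cell-attachment yields the classical Morse relations $q_j\ge0$, and (\ref{eq:old}) follows from $q_2\ge 0$. These are the relations of nonlinear programming, see \cite{jjt}. The bound (\ref{eq:old}) is also the one obtained in later work on orthogonality type constraints \cite{ls-mpoc} and in the joint treatment of five nonsmooth classes, MPSC among them, in \cite{shikhman-sno}. Weighted linear variants are known for sparsity constraints \cite{ls-sparse}. We are not aware of a stronger bound for MPSC.

The purpose of this paper is to show that switching constraints obey much stronger relations, and to find the strongest ones. The \emph{pattern} of a feasible point records, for every $m$, whether only $F_{1,m}$, only $F_{2,m}$, or both functions vanish there. In the last case the $m$-th constraint is bi-active. Let $p_j$ be the number of different patterns with exactly $j$ bi-active constraints that occur on $M$. These numbers do not depend on $f$. Theorem \ref{thm:relations} says that a regular MPSC satisfies the following {\bf nonlinear Morse relations} for all $j\ge0$:
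\begin{itemize}
\item[] R0:\quad $b_0\ge1$,\quad $1\le p_0\le 2^k$,\quad $\rho_j(p_j)+\rho_{j+1}(p_{j+1})\le p_j$,
\item[] R1:\quad $w_j\ge p_j$,
\item[] R2:\quad $q_{j+1}\ge\rho_{j+1}(p_{j+1})$,
\item[] R3:\quad $q_j+b_j\ge p_j-p_{j+1}+\rho_{j+2}(p_{j+2})$.
\end{itemize}
The functions $\rho_j$ are given explicitly in Definition \ref{def:rho}. For fixed $j\ge1$ they grow like $\rho_j(N)\sim 2jN/\log_2N$. Our main result is that {\bf the list R0--R3 is complete}: every triple $(w,b,p)$ satisfying it comes from a regular MPSC with $k$ switching constraints, see Theorem \ref{thm:complete}. In that theorem the numbers of variables and of inequality constraints are free. If $n$ is prescribed as well, we do not classify all triples, but we show that R1 and R2 remain optimal. Namely, every regular MPSC has a linear counterpart with the same $n$, $k$ and $p$ for which all of R1 and R2 are equalities, see Theorem \ref{thm:dimension}.

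For connected $M$ we obtain the {\bf sharp mountain pass inequality}
\[
r_s\ \ge\ r-1+b_1+\rho_2(p_2)\ \ge\ r+(d-2)2^{d-1},
\]
where $d$ is the largest number of constraints that are bi-active at one feasible point. Thus (\ref{eq:old}) is never tight for $d\ge2$, and its defect is exponential in $d$, whatever the objective function is. Altogether there are at least $3^d$ W-stationary points. For convex data the relations also bound $r_s$ from above, and we determine its exact range, see Corollaries \ref{cor:biactive}--\ref{cor:pass}.

The proofs compare an MPSC with the subcomplex of the $k$-dimensional cube formed by its patterns. The face numbers of such complexes were characterized by Lindstr\"om \cite{lindstrom}, and those of graphs by Harper \cite{harper}, see also \cite{hart}. The conditions on $p$ in R0 are a form of Lindstr\"om's theorem, and we use his ordering of the faces. We need a homological version of that theorem. It is modelled on the extended Euler--Poincar\'e theorem of Bj\"orner and Kalai \cite{bk} for simplicial complexes; see \cite{cn} for related bounds on top Betti numbers of balanced and flag complexes. Since we know no published source for the cubical statement, we prove it by the classical compression method. The remaining work consists in transferring these bounds to nonconvex programs, and in constructing programs with prescribed W-stationary points and prescribed topology.

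Section 2 recalls the notions we need and splits an MPSC into smooth branches. Section 3 treats subcomplexes of the cube. The relations R0--R3 are derived in Section 4. Section 5 contains the constructions and the consequences for the mountain pass theorem.

A few words on notation. Homology and cohomology have coefficients in an arbitrary fixed field $\K$. A \emph{sequence} is a family $(w_j)_{j\ge0}$ of nonnegative integers with finitely many nonzero terms. We write $W(t)=\sum_jw_jt^j$ and $P(t)=\sum_jb_jt^j$, so that (\ref{eq:q}) reads $W(t)=P(t)+(1+t)\sum_jq_{j+1}t^j$. The gradient of $f$ is denoted by $Df$, the symmetric difference of sets by $\triangle$, and $M^c=\{x\in M\,|\,f(x)\le c\}$.

\section{Notation and preliminary results}

We enumerate the switching functions as $G_m=F_{1,m}$ and $G_{k+m}=F_{2,m}$, $m=1,\ldots,k$. The constraints \emph{active} at $x\in M$ are the components of $h$, together with those components of $g$ and those $G_i$ that vanish at $x$. LICQ holds at $x$ if their gradients are linearly independent. The set of bi-active indices is $\beta(x)=\{m\,|\,G_m(x)=G_{k+m}(x)=0\}$.

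\begin{definition}[W-stationarity and W-index, cf. \cite{mehlitz,shikhman}]
A point $x\in M$ is W-stationary if $Df(x)$ is a linear combination of the active gradients in which the components of $g$ have nonnegative multipliers. It is nondegenerate if, in addition,
\begin{itemize}
\item[] ND1: LICQ holds at $x$,
\item[] ND2: the active components of $g$ have positive multipliers,
\item[] ND3: $G_m$ and $G_{k+m}$ have nonzero multipliers for all $m\in\beta(x)$,
\item[] ND4: the Hessian of the Lagrange function is nonsingular on the common kernel of the active gradients.
\end{itemize}
The quadratic index $QI$ is the number of negative eigenvalues in ND4, and the W-index is $QI+|\beta(x)|$.
\end{definition}

For $k=0$ these are the usual notions for Karush--Kuhn--Tucker (KKT) points. An MPSC is called \emph{convex} if $f$ is convex, $g$ is concave, and $h,G_1,\ldots,G_{2k}$ are affine. It is called \emph{linear} if all its functions are affine. We shall use the following known facts. Parts (a)--(c) are from \cite{shikhman}, and part (d) is classical, see \cite{jjt}.

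\begin{theorem}[Morse theory, cf. \cite{jjt,shikhman}]
\label{thm:known}
Let LICQ hold on $M$.
\begin{itemize}
\item[(a)] Near any $x\in M$, the active constraints are part of a local coordinate system in which $M$ is a cone with apex $x$.
\item[(b)] Let $\{x\in M\,|\,c_1\le f(x)\le c_2\}$ be compact. If it contains no W-stationary point, then $M^{c_1}$ is a strong deformation retract of $M^{c_2}$. If it contains exactly one, which is nondegenerate of W-index $j$ with value in $(c_1,c_2)$, then $M^{c_2}$ arises from $M^{c_1}$, up to homotopy, by attaching a $j$-cell.
\item[(c)] The local minimizers of a regular MPSC are its W-stationary points of W-index zero.
\item[(d)] A regular problem with $k=0$ has finitely many KKT-points, and $W(t)-P(t)$ is $(1+t)$ times a polynomial with nonnegative coefficients.
\end{itemize}
\end{theorem}

The faces of the cube $[0,1]^k$ are encoded by the words $\tau\in\Q_k=\{0,1,*\}^k$, where $*$ stands for the whole interval. The \emph{support} and the \emph{star set} of $\tau$ are
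\[
S(\tau)=\{m\,|\,\tau_m\ne0\},\qquad A(\tau)=\{m\,|\,\tau_m=*\},
\]
and $\dim\tau=|A(\tau)|$. We also put
\[
Z(\tau)=\{m\,|\,\tau_m\in\{0,*\}\}\cup\{k+m\,|\,\tau_m\in\{1,*\}\}.
\]
Then $|Z(\tau)|=k+\dim\tau$, and $\sigma$ is a face of $\tau$ if and only if $Z(\sigma)\subset Z(\tau)$. A \emph{subcomplex} is a nonempty set $K\subset\Q_k$ which is closed under taking faces. Its set of $j$-dimensional faces is $K_j$, and $|K|\subset[0,1]^k$ is the union of its faces.

\begin{definition}[Patterns and branches]
The pattern of $x\in M$ is the word $\tau(x)$ with $Z(\tau(x))=\{i\,|\,G_i(x)=0\}$. The branch of $\tau\in\Q_k$ is
\[
M_\tau=\{x\in\R^n\,|\,h(x)=0,\ g(x)\ge0,\ G_i(x)=0,\ i\in Z(\tau)\}\subset M,
\]
and $\mbox{NLP}_\tau$ is the nonlinear program of minimizing $f$ on $M_\tau$. The subcomplex $K=\{\tau\,|\,M_\tau\ne\emptyset\}$ is called the pattern complex.
\end{definition}

\begin{lemma}[Branches]
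\label{lem:branches}
Let an MPSC be regular and $\tau\in K$. Then $\mbox{NLP}_\tau$ is regular, and its KKT-points are exactly the W-stationary points with pattern $\tau$, with the same quadratic indices. Moreover, $p_j$ is the number of $j$-faces of $K$, and $w_j\ge p_j$.
\end{lemma}

\proof The branch $M_\tau$ inherits compactness and LICQ from $M$. A KKT-point $x$ of $\mbox{NLP}_\tau$ is W-stationary, with zero multipliers for $G_i$, $i\notin Z(\tau)$. An index $i\in Z(\tau(x))\setminus Z(\tau)$ would belong to a bi-active constraint and violate ND3. Hence $\tau(x)=\tau$. Conversely, at a point with pattern $\tau$ both problems have the same active constraints, so their stationarity conditions, nondegeneracy conditions and quadratic indices correspond. Finally, a global minimizer of $\mbox{NLP}_\tau$ is a KKT-point with $QI=0$. Thus every $\tau\in K$ is the pattern of a W-stationary point of W-index $\dim\tau$. \qed

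\section{Subcomplexes of the cube}

Let $C_j$ be the $\K$-vector space whose basis consists of the $j$-faces of $\Q_k$. If $\tau$ has its stars at $m_1<\dots<m_j$, $j\ge1$, its cellular boundary is
\[
\partial\tau=\sum_{l=1}^j(-1)^{l-1}\left(\tau^{m_l\to1}-\tau^{m_l\to0}\right),
\]
where the superscript indicates the replacement of one letter. On $C_0$ we let $\partial$ be the augmentation, which sends every vertex to $1\in\K$. Then $\partial\partial=0$. For a family $\F$ of $j$-faces with span $\langle\F\rangle\subset C_j$ we put $\rk\F=\dim\partial\langle\F\rangle$. We ask how small this rank can be when the size of $\F$ is given.

Finite sets of positive integers are ordered by $S<S'$ if $\max(S\triangle S')\in S'$. Following \cite{lindstrom}, we order the faces by
\[
\sigma<\tau\quad\Longleftrightarrow\quad S(\sigma)<S(\tau),\ \mbox{ or }\ S(\sigma)=S(\tau)\mbox{ and }A(\sigma)<A(\tau).
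\]
Equivalently, $Z(\sigma)<Z(\tau)$. Deleting a position at which two words agree does not affect their comparison. Appending the letter $0$ identifies $\Q_k$ with an initial segment of $\Q_{k+1}$, so the next definition does not depend on $k$.

\begin{definition}[Pivotal faces]
\label{def:rho}
A face is pivotal if its first nonzero letter is $*$, or if it is the vertex $0\cdots0$. The number of pivotal faces among the first $N$ faces of dimension $j$ is denoted by $\rho_j(N)$.
\end{definition}

\begin{remark}[Values of $\rho_j$]
\label{rem:rho}
\rm Each $\rho_j$ is nondecreasing, and $\rho_0(N)=\min\{1,N\}$. For $N=1,2,\ldots$ we have
\[
\rho_1(N)=1,2,3,3,4,5,5,6,6,7,7,7,\ldots,\qquad
\rho_2(N)=1,2,3,4,5,5,6,7,8,9,9,\ldots
\]
Let $\wt(i)$ be the number of ones in the binary expansion of $i$, and let $j\ge1$. The $i$-th nonempty support has $\wt(i)$ elements. Counting faces by their supports gives
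\begin{equation}
\label{eq:rho}
\rho_j\left(\sum_{0<i<u}\binom{\wt(i)}{j}\right)=\sum_{0<i<u}\binom{\wt(i)-1}{j-1}.
\end{equation}
We have $\wt(i)\le1+\log_2u$ for all $i<u$, and $\wt(i)\sim\frac12\log_2u$ for all but $o(u)$ of them. The two sums are therefore asymptotic to $u(\frac12\log_2u)^j/j!$ and $u(\frac12\log_2u)^{j-1}/(j-1)!$. Hence $\rho_j(N)\sim2jN/\log_2N$ for fixed $j$. \qed
\end{remark}

Fix $j\ge0$, and let $\pi_1<\pi_2<\cdots$ be the pivotal $(j+1)$-faces. Let $\pi_s^-$ arise from $\pi_s$ by changing the first star to $1$, and put
\[
B_j(s)=\mbox{span}\{\partial\pi_1,\ldots,\partial\pi_s\}\subset C_j.
\]

\begin{lemma}[Initial segments]
\label{lem:initial}
\mbox{}
\begin{itemize}
\item[(a)] The nonpivotal $j$-faces are $\pi_1^-<\pi_2^-<\cdots$, and $\pi_s^-$ is the largest facet of $\pi_s$. In particular, $\dim B_j(s)=s$.
\item[(b)] The boundary of a nonpivotal $j$-face is a linear combination of boundaries of smaller pivotal $j$-faces.
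\item[(c)] Let $\F$ consist of the first $N$ faces of dimension $j$. Then $\rk\F=\rho_j(N)$ and $\langle\F\rangle\cap\ker\partial=B_j(N-\rho_j(N))$. For $j\ge1$ we have $\partial\langle\F\rangle=B_{j-1}(\rho_j(N))$.
\end{itemize}
\end{lemma}

\proof (a) The map $\pi\mapsto\pi^-$ keeps the support and removes its least element from the star set. This is an order-preserving bijection onto the nonpivotal $j$-faces. Any other facet of $\pi$ has a smaller support, or has the same support and lacks a larger star. So the chains $\partial\pi_s$ have distinct largest terms and are linearly independent.

(b) By (a), the identity $\partial\partial\pi_s=0$ expresses $\partial\pi_s^-$ through boundaries of smaller $j$-faces. Now use induction on $s$.

(c) The statements on rank and image follow from (a) and (b). The family $\F$ contains $\pi_s^-$, and hence all facets of $\pi_s$, for $s\le N-\rho_j(N)$. Thus the kernel contains $B_j(N-\rho_j(N))$, and the dimensions agree. \qed

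\begin{proposition}[Least rank]
\label{prop:rank}
Every family $\F$ of $N$ faces of dimension $j$ in $\Q_k$ satisfies $\rk\F\ge\rho_j(N)$.
\end{proposition}

\proof The case $j=0$ is trivial, so let $j\ge1$. We use induction on $k$. For $k\le2$, either $\F$ contains all $j$-faces or $\rk\F=N$, and the claim holds. Let $k\ge3$. Among the families of size $N$ with least rank, choose $\F$ so that the sum of the places of its members in our order is least. By Lemma \ref{lem:initial}(c), it suffices to show that $\F$ is an initial segment.

{\bf Step 1: compression.} Fix a position $m$. For $a\in\{0,1,*\}$, let the section $\F_a\subset\Q_{k-1}$ consist of the words of $\F$ with $m$-th letter $a$, that letter being deleted. Put $U_0=\partial\langle\F_0\rangle$, $U_1=\partial\langle\F_1\rangle$, $V=\langle\F_*\rangle$ and $V_0=V\cap\ker\partial$. We claim that
\begin{equation}
\label{eq:sections}
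\rk\F=\dim U_0+\dim U_1+\dim V-\dim(U_0\cap U_1\cap V_0).
\end{equation}
Permutations of coordinates are symmetries of the cube, so we may check this for $m=k$. A chain with sections $(c_0,c_1,c_*)$ has a boundary with sections
\[
\left(\partial c_0-(-1)^{j-1}c_*,\ \ \partial c_1+(-1)^{j-1}c_*,\ \ \partial c_*\right).
\]
The third section is absent for $j=1$. Otherwise it is determined by the second one, as is seen by applying $\partial$. Hence $\rk\F$ is the rank of the map $(u_0,u_1,v)\mapsto(u_0-v,u_1+v)$ on $U_0\oplus U_1\oplus V$. Its kernel is isomorphic to $U_0\cap U_1\cap V=U_0\cap U_1\cap V_0$, which proves (\ref{eq:sections}).

Bounding the dimension of the intersection by that of each of the three spaces, we obtain
\begin{equation}
\label{eq:max}
\rk\F\ge\max\left\{\rk\F_1+\dim V,\ \rk\F_0+\dim V,\ \rk\F_0+\rk\F_1+\rk\F_*\right\}.
\end{equation}
If the three sections are initial segments, then $U_0$, $U_1$ and $V_0$ all have the form $B_{j-1}(\cdot)$ by Lemma \ref{lem:initial}(c). They are then nested, and (\ref{eq:max}) is an equality. Now replace each section of $\F$ by the initial segment of the same size. By induction, the right-hand side of (\ref{eq:max}) does not increase, so neither does the rank. The sum of places drops unless nothing changes. By the choice of $\F$, all its sections are therefore initial segments, for every $m$. For $j$-faces $\sigma,\tau$ this means:
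\begin{equation}
\label{eq:compressed}
\sigma\le\tau,\quad\tau\in\F,\quad\sigma_m=\tau_m\mbox{ for some }m\quad\Longrightarrow\quad\sigma\in\F.
\end{equation}

{\bf Step 2: exchange.} Suppose that $\F$ is not an initial segment. Let $\sigma$ be the least $j$-face outside $\F$ and $\tau$ the largest member of $\F$, so that $\sigma<\tau$. By Lemma \ref{lem:initial}, adding $\sigma$ does not raise the rank if $\sigma$ is nonpivotal, and removing $\tau$ lowers the rank if $\tau$ is pivotal. In either case, exchanging $\tau$ for $\sigma$ contradicts the choice of $\F$. So $\sigma$ is pivotal and $\tau$ is not. By (\ref{eq:compressed}), they differ at every position. We construct a $j$-face $\eta$ with $\sigma\le\eta\le\tau$ which agrees with each of them somewhere. Applying (\ref{eq:compressed}) twice then gives the contradiction $\sigma\in\F$.

{\bf Case a)} $S(\sigma)=S(\tau)$. Then neither word contains a $0$, and the star sets are complementary. Hence $k=2j$ and $j\ge2$. We have $\sigma_1=*$ since $\sigma$ is pivotal, and $\sigma_k=1$, $\tau_k=*$ since $\sigma<\tau$. Take the word $\eta$ with full support and $A(\eta)=\{1,\ldots,j-1,k\}$. It is the least $j$-face with full support and last letter $*$. So $\sigma<\eta\le\tau$, $\eta_1=\sigma_1$ and $\eta_k=\tau_k$.

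{\bf Case b)} $S(\sigma)<S(\tau)$. Since $\tau$ is nonpivotal, there are $l<m$ with $\tau_l=1$ and $\tau_m=*$. Swapping these two letters gives a face $\tau'$ with $\sigma<\tau'<\tau$. As $k\ge3$, (\ref{eq:compressed}) yields $\tau'\in\F$. Thus $\sigma$ differs from $\tau'$ at every position as well, and so $\sigma_l=\sigma_m=0$. Take $\eta=\sigma^{l\to1}$. The largest element of $S(\sigma)\triangle S(\tau)$ is at least $m>l$, whence $\sigma<\eta<\tau$. Moreover, $\eta_l=\tau_l$ and $\eta_m=\sigma_m$. \qed

The following complexes are cubical counterparts of those used in \cite{bk}.

\begin{proposition}[Canonical complexes]
\label{prop:canonical}
Let $p$ and $a$ be sequences. There is a subcomplex $K\subset\Q_k$ with $p_j$ faces of dimension $j$ and $\rk K_j=a_j$ for all $j$ if and only if
\begin{equation}
\label{eq:pa}
a_0=1,\qquad p_0\le2^k,\qquad a_j\ge\rho_j(p_j),\qquad a_j+a_{j+1}\le p_j,\quad j\ge0.
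\end{equation}
In that case one can let $K_j$ consist of the first $a_j$ pivotal and the first $p_j-a_j$ nonpivotal $j$-faces. In this canonical complex, the last $p_j-a_j-a_{j+1}$ nonpivotal $j$-faces are maximal under inclusion, and their boundaries are linear combinations of boundaries of pivotal faces of $K$.
\end{proposition}

\proof Necessity follows from Proposition \ref{prop:rank} and $\partial\partial=0$. Conversely, define the families $K_j$ as stated, at first in a cube of large dimension. The first $p_j$ faces of dimension $j$ include at least $p_j-a_j$ nonpivotal faces and at most $a_j$ pivotal ones. Therefore,
\begin{equation}
\label{eq:pred}
\mbox{if $\tau\in K_j$ is nonpivotal, then all $j$-faces $\sigma<\tau$ belong to $K_j$.}
\end{equation}
By Lemma \ref{lem:initial}, the boundaries of the pivotal members of $K_j$ thus form a basis of $\partial\langle K_j\rangle$. In particular, $\rk K_j=a_j$ and $\partial\langle K_{j+1}\rangle=B_j(a_{j+1})$. Consequently, every facet $\sigma$ of a member of $K_{j+1}$ satisfies $\sigma\le\pi^-_{a_{j+1}}$. The latter face lies in $K_j$ because $a_{j+1}\le p_j-a_j$, and (\ref{eq:pred}) gives $\sigma\in K_j$. So $K$ is a subcomplex, and its faces $\pi_s^-$ with $s>a_{j+1}$ are maximal. Its vertices are the first $p_0\le2^k$ ones, hence $K\subset\Q_k$. \qed

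Note that $b_0(K)=p_0-a_1$ and $b_j(K)=p_j-a_j-a_{j+1}$ for $j\ge1$. For $j\ge1$, we refer to the $b_j(K)$ maximal $j$-faces from Proposition \ref{prop:canonical} as \emph{spare faces}.

\section{Morse relations}

The simplest example already shows the effect we want to quantify.

\begin{example}
\label{ex:cube}
\rm Take the convex MPSC
\[
\min\,\,\sum_{i=1}^{2k}(x_i-1)^2\quad\mbox{s.t.}\quad\|x\|^2\le2k,\quad x_m\cdot x_{k+m}=0,\ m=1,\ldots,k.
\]
Its W-stationary points are the $3^k$ feasible vectors with entries $0$ and $1$. The one with pattern $\tau$ is nondegenerate of W-index $\dim\tau$. Thus $W(t)=(2+t)^k$, $r=2^k$ and $r_s=k2^{k-1}$, although $M$ is contractible. By Lemma \ref{lem:branches}, no objective function on this feasible set gives a regular problem with fewer points of any index. Complementarity constraints behave differently. If we add $x\ge0$ and minimize $\sum_ix_i$, the origin is the only C-stationary point in the sense of \cite{jrs}, even though all $k$ constraints are bi-active there. \qed
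\end{example}

For a general MPSC the branches may have complicated topology. Nevertheless, the pattern complex bounds the Morse data from below.

\begin{proposition}[Comparison with the pattern complex]
\label{prop:compare}
Let a regular MPSC have the pattern complex $K$, and put $a_j=\rk K_j$. Then
\begin{equation}
\label{eq:compare}
q_{j+1}\ge a_{j+1},\qquad q_j+b_j\ge p_j-a_{j+1},\qquad j\ge0.
\end{equation}
If the MPSC is convex, then $w_j=p_j$, $b_j=b_j(K)$ and $q_{j+1}=a_{j+1}$ for all $j\ge0$.
\end{proposition}

\proof Put $E(t)=\sum_{\tau\in K}\sum_i\dim H^i(M_\tau)\,t^{i+\dim\tau}$. Lemma \ref{lem:branches} and Theorem \ref{thm:known}(d), applied to each $\mbox{NLP}_\tau$, give
\begin{equation}
\label{eq:WE}
W(t)=E(t)+(1+t)R(t),
\end{equation}
where $R$ has nonnegative coefficients.

We pass from $E$ to $P$ by a Mayer--Vietoris argument, for which we refer to standard sheaf theory \cite{bredon}. Let $\mathcal L^j$ be the direct sum, over $\tau\in K_j$, of the constant sheaves $\K$ on the closed sets $M_\tau$, extended by zero to $M$. If $\sigma$ is a facet of $\tau$, then $M_\tau\subset M_\sigma$. The restriction maps, multiplied by the incidence numbers of the cube, form a complex
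\[
0\longrightarrow\K_M\longrightarrow\mathcal L^0\longrightarrow\mathcal L^1\longrightarrow\cdots\longrightarrow\mathcal L^k\longrightarrow0.
\]
A point $x$ lies in $M_\tau$ exactly if $\tau$ is a face of $\tau(x)$. So the stalk of this complex at $x$ is the augmented cochain complex of the cube $\tau(x)$, which is exact. The spectral sequence of this resolution reads
\[
E_1^{j,i}=\bigoplus_{\tau\in K_j}H^i(M_\tau)\ \Longrightarrow\ H^{i+j}(M),\qquad d_s:E_s^{j,i}\longrightarrow E_s^{j+s,\,i-s+1},
\]
with $d_1$ induced by the signed restrictions. By Theorem \ref{thm:known}(a), the compact sets $M$ and $M_\tau$ are locally contractible, so their sheaf cohomology is singular cohomology.

A differential of rank $u$ from total degree $j$ to total degree $j+1$ lowers the Poincar\'e polynomial of the page by $u(1+t)t^j$. In view of (\ref{eq:WE}), for every $j\ge 0$,
\begin{equation}
\label{eq:ranks}
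q_j\ \ge\ \mbox{the sum of the ranks of all differentials into total degree }j.
\end{equation}
The constant functions on the nonempty sets $M_\tau$ form a subcomplex of the row $(E_1^{\bullet,0},d_1)$, namely the cellular cochain complex of $K$. Its coboundary in degree $j$ has rank $a_{j+1}$ and a kernel of dimension $p_j-a_{j+1}$. Hence $d_1$ has rank at least $a_{j+1}$ on $E_1^{j,0}$, and (\ref{eq:ranks}) gives the first inequality in (\ref{eq:compare}).

Next, all $d_s$ with $s\ge2$ vanish on the row $i=0$. The dimension of the kernel of $d_1$ on $E_1^{j,0}$ therefore equals $\dim E_\infty^{j,0}$ plus the sum of the ranks of all differentials into the position $(j,0)$. By (\ref{eq:ranks}), this is at most $b_j+q_j$. The second inequality follows.

In the convex case, the KKT-points of $\mbox{NLP}_\tau$ are its global minimizers. They form a nonempty finite convex set, so there is exactly one, and $w_j=p_j$. All branches are convex, so $E_1$ is just the cochain complex of $K$. Thus $b_j=b_j(K)$, and (\ref{eq:q}) yields $q_{j+1}=a_{j+1}$. \qed

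\begin{theorem}[Nonlinear Morse relations]
\label{thm:relations}
Every regular MPSC satisfies R0--R3.
\end{theorem}

\proof The pattern complex satisfies (\ref{eq:pa}). Together with $M\ne\emptyset$ this gives R0, and also
\[
\rho_{j+1}(p_{j+1})\le a_{j+1}\le p_{j+1}-\rho_{j+2}(p_{j+2}).
\]
Inserting these bounds into (\ref{eq:compare}), we obtain R2 and R3. Relation R1 is part of Lemma \ref{lem:branches}. \qed

\section{Completeness of the Morse relations}

We realize a solution of R0--R3 in three steps. First, we build a linear MPSC with a prescribed pattern complex. Second, we remove unwanted homology without losing any pattern. Third, we add the missing W-stationary points. Throughout this section, $k\ge1$.

\begin{lemma}[Linear realization]
\label{lem:linear}
Let $K\subset\Q_k$ be a subcomplex, let $G_1,\ldots,G_{2k}$ be affine functions on $\R^n$, and put $L_\tau=\{x\,|\,G_i(x)=0,\ i\in Z(\tau)\}$. Let points $x^\sigma\in L_\sigma$, $\sigma\in K$, be given. Suppose that
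\begin{itemize}
\item[(i)] for $\sigma\in K$, the gradients $DG_i$, $i\in Z(\sigma)$, are linearly independent,
\item[(ii)] for $\tau\notin K$, some affine function $\ell_\tau$ vanishes on $L_\tau$ and is positive at all $x^\sigma$.
\end{itemize}
Then there is a regular linear MPSC with these switching functions, without equality constraints, and with pattern complex $K$, such that $g(x^\sigma)>0$ for all $\sigma\in K$. At each of its W-stationary points exactly $n$ constraints are active, all with nonzero multipliers.
\end{lemma}

\proof Let $g$ consist of the functions $\ell_\tau-\eps$, $\tau\notin K$, and of the inequalities of a large box. For small $\eps>0$ we have $g(x^\sigma)>0$. So $M$ is compact and has the pattern complex $K$. This persists under small changes of the constant terms of $g$.

Consider a linearly dependent family of gradients, consisting of $DG_i$, $i\in Z(\sigma)$, for some $\sigma\in K$, and of gradients of some components of $g$. Fix one nontrivial relation among them. By (i), it involves a component of $g$. The same combination of the functions themselves is a constant, and this constant is zero if they are all active at one point. That confines the constant terms of $g$ to a hyperplane. We choose them outside these finitely many hyperplanes. Then LICQ holds on $M$.

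Finally, choose a linear $f$ whose gradient lies in no proper subspace spanned by constraint gradients. At a W-stationary point, the active gradients with nonzero multipliers then span $\R^n$. By LICQ, they are all the active gradients, and there are $n$ of them. Thus ND2 and ND3 hold, and ND4 is void. \qed

Lemma \ref{lem:linear} applies to every subcomplex $K$ if we take
\begin{equation}
\label{eq:standard}
n=2k,\qquad G_i(x)=x_i,\qquad
x^\sigma_i=\left\{\begin{array}{ll}0,&i\in Z(\sigma),\\1,&i\notin Z(\sigma),\end{array}\right.\qquad
\ell_\tau(x)=\sum_{i\in Z(\tau)}x_i.
\end{equation}
Indeed, $\ell_\tau(x^\sigma)=|Z(\tau)\setminus Z(\sigma)|\ge1$, since $\tau\notin K$ is not a face of $\sigma\in K$. We call the resulting problem a \emph{standard realization} of $K$.

\begin{example}[Cutting a cycle]
\rm Let $K$ be the boundary of the square. The feasible set of its standard realization is a ring of four convex polygons, with $w=p=(4,4)$ and $b=(1,1)$. Remove a thin strip from one polygon, parallel and close to a bi-active segment. All eight patterns survive, the ring is cut open, and one new local minimizer appears at the cut. Now $w=(5,4)$ and $b=(1,0)$. The next lemma performs this operation in every dimension. \qed
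\end{example}

\begin{lemma}[Drilling]
\label{lem:drill}
Let $K$ be a canonical complex with face numbers $p$. Let $u_0=0$, and let $0\le u_j\le b_j(K)$, $j\ge1$, be integers. By adding quadratic inequality constraints to a standard realization of $K$, one obtains a regular MPSC with pattern complex $K$ and
\[
w_j=p_j+u_{j+1},\qquad b_j=b_j(K)-u_j,\qquad j\ge0.
\]
\end{lemma}

\proof Let $M$ be the feasible set of the standard realization. By Proposition \ref{prop:compare}, that problem has $w_j=p_j$ and $b_j=b_j(K)$. Select $u_j$ spare $j$-faces for every $j\ge1$. For a selected $j$-face $\tau$, let $v$ be the vertex obtained by changing all its stars to $0$. Put $\xi(x)=(x_{k+m})_{m\in A(\tau)}\in\R^j$ and $e=(1,\ldots,1)\in\R^j$. With a small $\delta>0$, we add the constraint
\[
g_\tau(x)=\sum_{i\in Z(v)}x_i^2+\|\xi(x)-\delta e\|^2-\frac{\delta^2}{4}\ \ge\ 0.
\]
Let $M'$ be the feasible set after all these constraints have been added.

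{\bf The removed sets.} By compactness, $T_\tau=\{x\in M\,|\,g_\tau(x)\le0\}$ lies in any given neighborhood of $M_\tau$ once $\delta$ is small. Since $\tau$ is maximal, the coordinates $x_i$, $i\notin Z(\tau)$, have no zeros on $M_\tau$, and hence none on $T_\tau$. The components of $\xi$ are at least $\delta/2$ on $T_\tau$. So all points of $T_\tau$ have the pattern $v$, and
\[
T_\tau=\{x\in M_v\,|\,\xi(x)\in\Delta\},\qquad\Delta=\{z\in\R^j\,|\,\|z-\delta e\|\le\delta/2\}.
\]
Branches of different maximal faces are disjoint, so the sets $T_\tau$ are disjoint for small $\delta$. The only W-stationary point with pattern $v$ lies outside $M_\tau$, and hence outside $T_\tau$ for small $\delta$. Thus all old W-stationary points survive with their indices. In particular, the pattern complex is still $K$.

{\bf LICQ.} Let $x\in M$ and $g_\tau(x)=0$. For small $\delta$, the old inequalities active at $x$ are all active at some point of $M_\tau$. Their gradients are constant. By LICQ on $M_\tau$, these gradients and those of $x_i$, $i\in Z(\tau)$, are linearly independent. Now $Dg_\tau(x)$ is a nonzero combination of the gradients of the components of $\xi$, that is, of $x_i$, $i\in Z(\tau)\setminus Z(v)$. Hence LICQ holds at $x$.

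{\bf New W-stationary points.} Consider the linear programs
\[
\mbox{LP}(z):\quad\min\,\,f(x)\quad\mbox{s.t.}\quad x\in M_v,\quad\xi(x)=z.
\]
Here $\mbox{LP}(0)=\mbox{NLP}_\tau$. Its solution has $n$ independent active constraints with nonzero multipliers. So for small $z$ the solution of $\mbox{LP}(z)$ is unique, and it has the same active constraints and the same multipliers. Let $\nu\in\R^j\setminus\{0\}$ be the multiplier of $\xi(x)=z$. A point $x\in M$ with $g_\tau(x)=0$ is W-stationary for the new problem if and only if it solves $\mbox{LP}(\xi(x))$ and
\[
\nu=2\mu\,(\xi(x)-\delta e)\quad\mbox{for some }\mu\ge0.
\]
There is exactly one such point, given by $\xi(x)=\delta e+\frac{\delta}{2}\nu/\|\nu\|$, and its multiplier $\mu$ is positive. It has $n-j+1$ active constraints and no bi-active ones. The common kernel of the active gradients has dimension $j-1$, and $\xi$ is injective on it. There the Hessian of the Lagrange function is the negative definite form $-2\mu\|\xi(\cdot)\|^2$. So the new point is nondegenerate of W-index $j-1$. This proves the formula for $w$.

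{\bf Homology.} Define $\iota:|K|\to\R^{2k}$ by
\[
\iota(y)_m=\max\{2y_m-1,0\},\qquad\iota(y)_{k+m}=\max\{1-2y_m,0\}.
\]
Its values satisfy the switching constraints. It sends the barycenter of $\sigma$ to $x^\sigma$ and is affine on each simplex of the barycentric subdivision. Hence $\iota(|K|)\subset M$.

Suppose that $\iota(y)\in T_\tau$. Then the smallest face containing $y$ has $v$ as a vertex and has stars at all $m\in A(\tau)$. It thus contains $\tau$, and equals $\tau$ by maximality. It follows that $\iota^{-1}(T_\tau)$ is a closed $j$-disc in the relative interior of $\tau$, which $\xi\circ\iota$ maps homeomorphically onto $\Delta$. The fibers of $\xi:T_\tau\to\Delta$ are convex. Moving linearly within them, we deform the pair $(T_\tau,T_\tau\cap M')$ onto the image of this disc and its boundary.

Let $Y$ be $|K|$ without the interiors of these discs. All sets involved are compact and semialgebraic, hence simultaneously triangulable, so excision applies. It shows that $\iota$ induces an isomorphism
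\[
H_j(|K|,Y)\cong H_j(M,M').
\]
The left-hand side has the $u_j$ selected $j$-faces as a basis. By Proposition \ref{prop:canonical}, each of them becomes a cycle after subtracting a combination of pivotal faces, and pivotal faces are not selected. So $H_j(|K|)\to H_j(|K|,Y)$ is onto for all $j$. By naturality, so is $H_j(M)\to H_j(M,M')$. The long exact sequence of the pair gives $b_j(M')=b_j(M)-u_j$. \qed

For the third step we use the birth of a pair of critical points, see \cite[Lemma 8.2]{milnor}. For $0\le j<N$ there is a smooth function on $\R^N$ which equals the first coordinate outside a compact set and has exactly two critical points. They are nondegenerate, of indices $j$ and $j+1$, and the former has the smaller value. After a translation and a rescaling, the two critical values have opposite signs. Moreover, the function then differs from the first coordinate by arbitrarily little, and only in an arbitrarily small neighborhood of the origin.

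\begin{lemma}[Adding W-stationary points]
\label{lem:add}
Let an MPSC from Lemma \ref{lem:drill} have the numbers $b'_j$ and $q'_j$. Let $b$ and $q$ be sequences with $q_0=0$, $b_j\ge b'_j$ and $q_j\ge q'_j$ for all $j$. Then some regular MPSC with the same pattern complex has the numbers $b_j$ and $q_j$.
\end{lemma}

\proof Let $M'$ be the given feasible set. For a large $l$, consider $\psi(x,y)=f(x)+\|y\|^2$ on $X=M'\times\R^l$, and put $c=2+\max_{M'}f$. The W-stationary points are the old ones with $y=0$, and they keep their indices. The lower level set $X^c$ is compact and has $M'\times\{0\}$ as a deformation retract.

By Theorem \ref{thm:known}(a), some $x^0\in M'$ has neither active inequalities nor bi-active constraints. Near $\{x^0\}\times\R^l$, the set $X$ coincides with a linear subspace of dimension at least $l$. Let $(x^0,y)$ be a point at the level $c'\in\{c-1,c\}$. Then $y\ne0$, so $\psi-c'$ is the first coordinate of a chart of $X$ centered there. We replace it by the function described above, and extend the change to the ambient space by a cutoff. This creates exactly two nondegenerate W-stationary points, of W-indices $j$ and $j+1$, with values just below and just above $c'$. We repeat this operation finitely often in disjoint small neighborhoods, and keep the notation $\psi$ and $X^c$ for the modified objects. Only the W-stationary points below the level $c$ are counted.

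{\bf Case a)} $c'=c-1$. The set $X^c$ does not change, while $w_j$ and $w_{j+1}$ grow by one. So $q_{j+1}$ grows by one, and all other terms of $b$ and $q$ stay the same.

{\bf Case b)} $c'=c$. Before the operation, choose $\eps>0$ such that $[c-\eps,c+\eps]$ contains no W-stationary value. Make the change so small that $X^{c-\eps}$ and $X^{c+\eps}$ are not affected and both new values lie in $(c-\eps,c+\eps)$. By Theorem \ref{thm:known}(b), the inclusion $X^{c-\eps}\subset X^{c+\eps}$ is a homotopy equivalence. It factors through the new set $X^c$, so $H_*(X^{c-\eps})\to H_*(X^c)$ is injective. The new $X^c$ arises from $X^{c-\eps}$ by attaching one $j$-cell, whereas the old one was homotopy-equivalent to $X^{c-\eps}$. Hence $b_j$ and $w_j$ grow by one, and all other terms of $b$ and $q$ stay the same.

When the required numbers are reached, we add the constraint $c-\psi\ge0$. The feasible set is now $X^c\supset M'\times\{0\}$, so the pattern complex is unchanged. At a point with $\psi=c$, the gradient $D\psi$ is not in the span of the other active gradients. Outside the modified neighborhoods this holds because $y\ne0$. Inside them it holds because no other inequality is active and $c$ is not a critical value. Thus LICQ holds at such points, and none of them is W-stationary. \qed

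We can now prove the main result.

\begin{theorem}[Completeness]
\label{thm:complete}
Let $k\ge1$, let $w$, $b$, $p$ be sequences, and define $q$ by (\ref{eq:q}). There is a regular MPSC with $k$ switching constraints, in some dimension $n$, with the numbers $w$, $b$, $p$ if and only if R0--R3 hold for all $j\ge0$.
\end{theorem}

\proof Necessity is Theorem \ref{thm:relations}. Let R0--R3 hold. By R2, all $q_j$ are nonnegative. For large $j$ we have $q_{j+1}=-q_j$, so $q$ is a sequence. Put
\[
a_0=1,\qquad a_{j+1}=\max\left\{\rho_{j+1}(p_{j+1}),\ p_j-q_j-b_j\right\},\quad j\ge0.
\]
By R1, $p_j-q_j-b_j\le w_j-q_j-b_j=q_{j+1}$. Together with R2 this gives $a_{j+1}\le q_{j+1}$. Since $b_0\ge1$, we get $a_j\le q_j+b_j$ for all $j\ge0$.

Let us verify (\ref{eq:pa}). Only $a_j+a_{j+1}\le p_j$ needs an argument. If $a_{j+1}=p_j-q_j-b_j$, it follows from $a_j\le q_j+b_j$. Otherwise $a_{j+1}=\rho_{j+1}(p_{j+1})$. If now $a_j=\rho_j(p_j)$, which includes the case $j=0$, the inequality is R0. If $a_j=p_{j-1}-q_{j-1}-b_{j-1}$, it is R3 for the index $j-1$.

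Let $K$ be the canonical complex of $(p,a)$. Apply Lemma \ref{lem:drill} with $u_j=\max\{0,\,b_j(K)-b_j\}$, $j\ge1$. The resulting MPSC has the Betti numbers
\[
b'_0=p_0-a_1\le b_0,\qquad b'_j=b_j(K)-u_j\le b_j,\quad j\ge1.
\]
By (\ref{eq:q}) and the definition of $a_{j+1}$, it also has
\[
q'_j=a_j+u_j=\max\{a_j,\ p_j-a_{j+1}-b_j\}\le q_j,\quad j\ge1.
\]
Lemma \ref{lem:add} now yields a regular MPSC with the numbers $b$, $q$ and $p$. They determine $w$ by (\ref{eq:q}). \qed

The problems just constructed have at least $2k$ variables. LICQ only requires $p_j=0$ for $j>n-k$, since a pattern of dimension $j$ has $k+j$ active switching functions. One might therefore hope to improve R1 and R2 in low dimensions. This is not possible.

\begin{theorem}[Sharpness in every dimension]
\label{thm:dimension}
For every regular MPSC there is a regular linear MPSC with the same $n$, $k$ and $p$ such that $w_j=p_j$ and $q_{j+1}=\rho_{j+1}(p_{j+1})$ for all $j\ge0$.
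\end{theorem}

\proof By R0, the numbers $a_j=\rho_j(p_j)$ satisfy (\ref{eq:pa}). In the corresponding canonical complex $K$, each $K_j$ consists of the first $p_j$ faces of dimension $j$. LICQ for the given problem implies $|Z(\sigma)|\le n$ for all $\sigma\in K$. By Proposition \ref{prop:compare}, it suffices to meet the hypotheses of Lemma \ref{lem:linear} for $K$ in $\R^n$.

We first note that
\begin{equation}
\label{eq:greedy}
\sigma\in K,\quad\tau\notin K,\quad\dim\tau\le\dim\sigma\quad\Longrightarrow\quad\sigma<\tau.
\end{equation}
Indeed, change the first $\dim\sigma-\dim\tau$ stars of $\sigma$ to $1$. The resulting face $\sigma'$ lies in $K$, so $\sigma'<\tau$, and it has the same support as $\sigma$. If $S(\sigma')<S(\tau)$, we are done. Otherwise $m=\max(A(\sigma')\triangle A(\tau))$ lies in $A(\tau)$. These two star sets have equal size, so $A(\sigma')$ has an element below $m$. Hence all changed stars lie below $m$, and $A(\sigma)<A(\tau)$.

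Identify $\R^n$ with the affine space of monic polynomials $\varphi(z)$ of degree $n$. With parameters $\theta>1$ and $\lambda>0$, put $z_i=\theta^i$ and
\[
G_i(\varphi)=\varphi(z_i),\quad i=1,\ldots,2k,\qquad
\varphi^\sigma(z)=(z+\lambda)^{n-|Z(\sigma)|}\prod_{i\in Z(\sigma)}(z-z_i),\quad\sigma\in K.
\]
Then $\varphi^\sigma\in L_\sigma$, and condition (i) holds by Vandermonde's determinant.

Let $\tau\notin K$. If $|Z(\tau)|>n$, then $L_\tau$ is empty, and we take $\ell_\tau=1$. Otherwise we take the divided difference
\[
\ell_\tau(\varphi)=\sum_{i\in Z(\tau)}\frac{\varphi(z_i)}{\prod_{l\in Z(\tau)\setminus\{i\}}(z_i-z_l)},
\]
which vanishes on $L_\tau$. It is the sum of the residues of $\varphi(z)/\prod_{i\in Z(\tau)}(z-z_i)$, that is, the coefficient of $z^{-1}$ in the expansion at infinity. Put $s=n-|Z(\sigma)|$ and $s'=n-|Z(\tau)|+1$. Substituting $t=1/z$, we find that $\ell_\tau(\varphi^\sigma)$ is the coefficient of $t^{s'}$ in $(1+\lambda t)^s\,\Gamma(t)$, where
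\[
\Gamma(t)=\sum_{l\ge0}\Gamma_lt^l=\frac{\prod_{i\in Z(\sigma)\setminus Z(\tau)}(1-z_it)}{\prod_{i\in Z(\tau)\setminus Z(\sigma)}(1-z_it)}.
\]
So $\ell_\tau(\varphi^\sigma)$ is a polynomial in $\lambda$. If $\dim\tau>\dim\sigma$, then $s'\le s$, and its leading coefficient is $\binom{s}{s'}>0$. If $\dim\tau\le\dim\sigma$, then $s'>s$, its degree is at most $s$, and the coefficient of $\lambda^s$ is $\Gamma_{s'-s}$. This is a homogeneous polynomial of degree $s'-s$ in the nodes $z_i$, $i\in Z(\sigma)\triangle Z(\tau)$. By (\ref{eq:greedy}), the largest of these indices, say $i_0$, belongs to $Z(\tau)$. Hence the monomial $z_{i_0}^{s'-s}$ has the coefficient $1$, and it dominates all other monomials as $\theta\to\infty$.

There are finitely many pairs $(\sigma,\tau)$. Choosing first $\theta$ and then $\lambda$ large enough, we make all $\ell_\tau(\varphi^\sigma)$ positive. This is condition (ii). \qed

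We close with the consequences announced in the introduction. Recall that $d=\max_{x\in M}|\beta(x)|$.

\begin{corollary}[Bi-active constraints]
\label{cor:biactive}
Let $0\le d\le k$, and let $w$, $b$ be sequences with $b_0\ge1$. They belong to a regular MPSC in some dimension, with $k$ switching constraints and this value of $d$, if and only if
\begin{equation}
\label{eq:d}
W(t)=P(t)+(2+t)^d-1+(1+t)R(t)
\end{equation}
for a polynomial $R$ with nonnegative coefficients. In particular, a regular MPSC has at least $3^d$ W-stationary points and at least $2^d$ local minimizers, and these bounds are attained.
\end{corollary}

\proof Let $c_j=\binom dj2^{d-j}$ be the face numbers of $\Q_d$. The cube is acyclic, and its $j$-faces form an initial segment. So $\rho_j(c_j)+\rho_{j+1}(c_{j+1})=c_j$ by Lemma \ref{lem:initial}(c). Thus
\[
(2+t)^d-1=(1+t)\sum_{j\ge0}\rho_{j+1}(c_{j+1})\,t^j,
\]
and (\ref{eq:d}) says that $q_{j+1}\ge\rho_{j+1}(c_{j+1})$ for all $j$. The pattern complex contains a $d$-face, so $p_j\ge c_j$, and necessity follows from R2. Conversely, take $p=c$. Then R0 and R2 hold, and R3 reduces to $q_j+b_j\ge\rho_j(c_j)$, which follows from R2 and $b_0\ge1$. Adding this inequality to R2 gives R1. Now apply Theorem \ref{thm:complete}. For the last statement, evaluate (\ref{eq:d}) at $t=1$ and $t=0$; equality holds for $P=1$ and $R=0$. \qed

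For convex problems the pattern numbers drop out, and the relations involve only $w$ and $b$.

\begin{corollary}[Convex problems]
\label{cor:convex}
Sequences $w$, $b$ belong to a regular convex MPSC in some dimension, with $k$ switching constraints, if and only if
\[
b_0\ge1,\qquad w_0\le2^k,\qquad q_j\ge\rho_j(w_j)\quad\mbox{for all }j\ge1.
\]
In that case they belong to a regular linear MPSC in $\R^{2k}$.
\end{corollary}

\proof By Proposition \ref{prop:compare} we have $w=p$, so necessity follows from R0 and R2. Conversely, $p=w$, $a_0=1$ and $a_j=q_j$, $j\ge1$, satisfy (\ref{eq:pa}). The canonical complex has the Betti numbers $b$. By Proposition \ref{prop:compare}, its standard realization has the required numbers. \qed

Put $N(r)=\sum_{0<i<r}\wt(i)$. This is the number of edges between the first $r$ vertices of the cube. It is well known that $N(r)\le\frac12r\log_2r$, with equality for powers of two, see \cite{harper,hart}.

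\begin{corollary}[Sharp mountain pass]
\label{cor:pass}
Consider regular MPSC with connected feasible sets, where $n$ and $k$ are not prescribed.
\begin{itemize}
\item[(a)] Each of them satisfies
\[
r_s\ \ge\ r-1+b_1+\rho_2(p_2)\ \ge\ r+(d-2)2^{d-1}.
\]
For every value of $p_2$ and all sufficiently large $r$, there is a linear one with $r_s=r-1+\rho_2(p_2)$.
\item[(b)] Let $d\ge1$. A convex one with given $d$, $r$ and $r_s$ exists if and only if
\[
r\ge2^d\qquad\mbox{and}\qquad r+(d-2)2^{d-1}\ \le\ r_s\ \le\ N(r).
\]
It can then be chosen linear.
\end{itemize}
\end{corollary}

\proof By Theorem \ref{thm:known}(c), we have $q_1=r-1$ and $q_2=r_s-b_1-(r-1)$. The first edge with a given support is pivotal, so (\ref{eq:rho}) shows that
\begin{equation}
\label{eq:edges}
\rho_1(N)\le r-1\quad\Longleftrightarrow\quad N\le N(r).
\end{equation}

(a) The first inequality is R2 for $j=1$. With $c_j$ as in the proof of Corollary \ref{cor:biactive}, we have
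\[
\rho_2(p_2)\ge\rho_2(c_2)=c_1-c_0+1=(d-2)2^{d-1}+1,
\]
which gives the second one. Given $p_2$, let $r$ be so large that $r-1+\rho_2(p_2)\le N(r)$. By (\ref{eq:edges}), Corollary \ref{cor:convex} applies, for large $k$, to
\[
w=\left(r,\ r-1+\rho_2(p_2),\ p_2\right),\qquad b=\left(1,\ 0,\ p_2-\rho_2(p_2)\right).
\]

(b) The lower bounds follow from (a) and Corollary \ref{cor:biactive}. The upper bound follows from Corollary \ref{cor:convex} and (\ref{eq:edges}). Conversely, take the cube $\Q_d$ together with the first $r$ vertices of a large cube. Join each of the $r-2^d$ additional vertices to a smaller neighbor. This is a connected subcomplex of dimension $d$ with $r+(d-2)2^{d-1}$ edges. Adding the remaining edges between its vertices one at a time, we reach every number of edges up to $N(r)$. By Proposition \ref{prop:compare}, the standard realizations of these complexes are the required linear problems. \qed

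\end{document}
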